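# Averaging without acceleration: Multiscale diffusion samplers are no faster than Langevin dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free diffusion samplers estimate the score of a noised target by running Langevin dynamics on a denoising posterior. They are intended for targets on which Langevin dynamics itself is slow. We prove that the multiscale controlled diffusions of Cordero-Encinar et al. (2025) do not accelerate it on any target. These systems preserve the joint law of the clean and noisy variables exactly, for every scale separation, with or without momentum. A Cramér–Rao argument then shows that plain Langevin dynamics, given the same time, has no larger asymptotic variance for any observable. It also mixes as quickly from warm starts, up to a logarithm. Replacing the fast variable by any number of weighted particles leaves the output law unchanged. A corresponding limit holds for nested-loop samplers with reliable inner chains, however these are initialised. The reason is that Langevin dynamics which converges from one initial law, robustly under bounded changes of the potential, must converge from every warm start. No convexity or isoperimetry is assumed.

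## 1 Introduction

Sampling from an unnormalised density is a basic task in Bayesian inference and statistical physics. Local Markov chains such as Langevin dynamics perform it well until the target has separated modes or heavy tails. Their mixing time can then be very large.

Diffusion paths appear to offer a way around this. Given the scores of the noised target, a reverse diffusion samples efficiently without any isoperimetric assumption. Each score is an expectation under a denoising posterior, and training-free methods estimate it with an inner Markov chain (Huang et al., 2024; Grenioux et al., 2024) or a particle system (Young et al., 2026). Cordero-Encinar et al. (2025) replace the inner loop by a fast Langevin process coupled to the slow diffusion. They prove convergence as the scale separation $\varepsilon$ tends to zero for strongly log-concave targets, and leave other targets open.

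The practical question is whether, on a difficult target, Langevin steps are better spent on the posteriors than on the target itself. Worst-case lower bounds cannot settle it, since they allow large gains on the targets one cares about. We give a comparison that holds target by target. Our contributions are the following.

- We show that controlled multiscale samplers are exact at every $\varepsilon$, construct one for Student's t noise, and prove that weighted particles do not change the output law (Section 3).
- We prove that Langevin dynamics dominates all of these samplers, with constant one for asymptotic variances (Theorem 4.1). A converse and extensions to annealed and Metropolised variants follow.
- We show that no initialisation makes a Langevin chain reliable before its warm-start mixing time, up to constants and a logarithm. This gives a limit for nested loops (Theorems 4.6 and 4.7).
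- We deduce an exponential lower bound for a mixture of two Gaussians and a polynomial error floor for Student's t targets (Section 5).

## 2 Background and related work

### 2.1 Diffusion paths and multiscale dynamics

Let $\pi$ be a target on $\mathbb R^d$ and let $k_t(z|y)$ be a family of noising channels. We write $\pi\otimes k_t$ for the joint law of the clean and noisy variables. Its second marginal $\mu_t=\pi k_t$ is the diffusion path, and $\rho_{t,z}\propto\pi\,k_t(z|\cdot)$ is the denoising posterior.

For Ornstein–Uhlenbeck (OU) noising with horizon $H$, put $\alpha_t=e^{-(H-t)}$, $\sigma_t^2=1-\alpha_t^2$ and $k_t(\cdot|y)=\mathcal N(\alpha_ty,\sigma_t^2I)$. The overdamped MultCDiff sampler of Cordero-Encinar et al. (2025), stopped at any $T<H$, is

$$
\begin{aligned}
dX_t&=\big(X_t-2\sigma_t^{-2}(X_t-\alpha_tY_t)\big)dt+\sqrt2\,dB_t,\\
dY_t&=\varepsilon^{-1}\big(\nabla\log\pi(Y_t)+\alpha_t\sigma_t^{-2}(X_t-\alpha_tY_t)\big)dt+\sqrt{2/\varepsilon}\,d\tilde B_t .
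\end{aligned}\tag{1}
$$

Averaging the slow drift over the posterior gives the reverse diffusion.

### 2.2 Langevin dynamics

Our baseline is $dL_t=\nabla\log\pi(L_t)dt+\sqrt2\,dB_t$. Its semigroup on $L^2(\pi)$ is $P_t=e^{-tA}$, and its Dirichlet form is $\mathcal E(f)=\int|\nabla f|^2d\pi$. Its warm-start error and the relative Fisher information are

$$
\mathrm{err}(t)=\sup_{q\le2\pi}\mathrm{TV}(qP_t,\pi),\qquad I(q\|\pi)=\int|\nabla\log(q/\pi)|^2dq .
$$

We write $\pi^f\propto e^f\pi$, $\bar f=f-\pi(f)$ and $\operatorname{osc}f=\sup f-\inf f$. The letter $C$ denotes a universal constant unless stated otherwise.

### 2.3 Related work

**Diffusion-based samplers.** Huang et al. (2024), Kellermann (2026) and Young et al. (2026) prove convergence guarantees for training-free samplers. The last also examine how the results depend on the initial coverage of the modes. On the negative side, He and Zhang (2025) and Zhou and Suzuki (2026) prove worst-case query lower bounds. Montanari and Vu (2025) give an easily sampled distribution whose diffusion drift is conjecturally intractable. These results concern specially chosen targets. Ours restrict the algorithm and apply to each target.

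**Comparison of Markov chains.** The closest precedents show that auxiliary variables cannot improve on a collapsed Gibbs sampler (Liu et al., 1994) or on the marginal Metropolis algorithm (Andrieu and Vihola, 2015). The systems here are non-reversible and time-inhomogeneous, and may carry momentum. In general, non-reversibility can reduce variance (Duncan et al., 2016) and give a quadratic speed-up (Eberle and Lörler, 2024). We show that neither happens here.

**Techniques.** It is well known that scores are insensitive to mode weights (Wenliang and Kanagawa, 2020). Chatterji et al. (2022) use statistical arguments to obtain minimax bounds for sampling with noisy gradients. Lemma 4.2 is a fluctuation–response relation of the kind studied by Dechant and Sasa (2020). We also use weak Poincaré inequalities (Röckner and Wang, 2001), Maz'ya's truncation method (see Barthe and Roberto, 2003), and the averaging of Dirichlet forms over posteriors (Chen and Eldan, 2022).

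## 3 Multiscale samplers at finite scale separation

### 3.1 Exactness

A *multiscale sampler* takes an input $Y_0$, draws $Z_0\sim k_0(\cdot|Y_0)$, and solves on $[0,T]$

$$
\begin{aligned}
dZ_t&=b_t(Z_t,Y_t)\,dt+\Sigma_t\,dB_t,\\
dY_t&=a_t\big(\nabla\log\pi(Y_t)+\nabla_y\log k_t(Z_t|Y_t)\big)dt+\sqrt{2a_t}\,d\tilde B_t,
\end{aligned}\tag{2}
$$

with independent Brownian motions. The slow variable $Z$ may have any dimension. The *fast time* is

$$S=\int_0^Ta_t\,dt,$$

which equals $T/\varepsilon$ in (1). An integrator with step $h$ on the Langevin clock needs $S/h$ steps for (2), and the same number for $(L_t)_{t\le S}$.

**A1.** The target is a positive $C^2$ probability density with $\int(|y|+|\nabla\log\pi|)\,d\pi<\infty$.

**A2.** The coefficients $a_t\ge0$ and $\Sigma_t$ are deterministic, measurable and bounded, and $k_t>0$. The fields $b_t$ and $\nabla_y\log k_t$ are locally bounded and locally Lipschitz in $(y,z)$, and their norms have mean $O(1+|y|)$ under $k_t(\cdot|y)$, all uniformly in $t$. If $Y$ is held fixed at $y$, the slow equation carries $k_0(\cdot|y)$ to $k_t(\cdot|y)$.

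The last condition is the essential one. It covers the following cases.

- **MultCDiff, overdamped or underdamped.** With $Y$ frozen at $y$, the slow equation is the time reversal of the noising process started at $y$. In the underdamped case $Z=(X,V)$.
- **Heavy-tailed noise.** Let $\nu$ be a Student's t density with finite mean. Let $\alpha_t$ and $\sigma_t>0$ be any Lipschitz schedules, and let $k_t(\cdot|y)$ be the law of $\alpha_ty+\sigma_t\xi$ with $\xi\sim\nu$. Put $\xi_t=(X_t-\alpha_tY_t)/\sigma_t$ and take
$$dX_t=\big(\dot\alpha_tY_t+\dot\sigma_t\xi_t+\sigma_t\nabla\log\nu(\xi_t)\big)dt+\sqrt2\,\sigma_t\,dB_t .$$
 For frozen $Y$, the process $\xi_t$ is a stationary Langevin diffusion for $\nu$. This gives an overdamped form of the heavy-tailed controlled diffusion sought by Cordero-Encinar et al. (2025). The construction follows the conditional bridges of Peluchetti (2023).
- **Split schemes.** Periods with $a_t=0$ may alternate with periods in which $Z$ and the channel are frozen.

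**Proposition 3.1.** Under A1 and A2, if $Y_0\sim\pi$, then (2) does not explode and $(Y_t,Z_t)\sim\pi\otimes k_t$ for all $t\le T$.

A finite scale separation therefore introduces no bias. The only issue is whether the sampler forgets an incorrect law for $Y_0$.

### 3.2 Weighted particles

One might hope to improve the sampler by averaging over many fast variables. Fix a time grid with channels $k_0,\dots,k_n$ generated by Markov noising, so that $k_{l-1}(z|y)=\int k_l(z'|y)F_l(z|z')\,dz'$. The reverse transition given $y$ is

$$R_l(z'|z,y)=F_l(z|z')\,k_l(z'|y)/k_{l-1}(z|y).$$

Consider $N$ particles $Y^i$ with normalised weights $w_i$. At step $l$:

1. Draw $Z_l\sim\sum_iw_iR_l(\cdot|Z_{l-1},Y^i)$.
2. Multiply $w_i$ by $k_l(Z_l|Y^i)/k_{l-1}(Z_{l-1}|Y^i)$ and normalise.
3. Optionally resample, by any unbiased rule.
4. Move each particle by a Markov kernel $K_{l,Z_l}$.

Step 1 solves exactly the reverse SDE driven by the self-normalised denoising score estimate. The scheme is thus the OU version of the sampler of Young et al. (2026), with the denoising identity and exact integration.

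**Proposition 3.2.** For arbitrary kernels $K_{l,z}$, the law of $(Z_0,\dots,Z_n)$ is that of the same scheme with $N=1$, started from one particle picked according to the initial weights.

With OU noising and Langevin moves, the case $N=1$ is a split multiscale sampler. Additional particles can affect its output only through their initial importance weights. Both propositions are proved in Appendix B.

## 4 Theoretical guarantees

The proofs for this section are in Appendix C.

### 4.1 Comparison with Langevin dynamics

**Theorem 4.1.** Consider a multiscale sampler satisfying A1 and A2, with fast time $S>0$.

**(i) Variance.** Start from $Y_0\sim\pi$ and run the sampler $n$ times in succession, redrawing $Z$ from $k_0(\cdot|Y)$ before each run. Let $\varphi\in L^2(\pi)$. Let $\Phi$ be a square-integrable function of the trajectory whose mean is $\pi^f(\varphi)$ whenever the target and initial law are $\pi^f$, for $f\in C_c^\infty$. Then, with $L$ stationary,

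$$
\operatorname{Var}\Phi\ \ge\ \Big\langle\bar\varphi,\big(1+\tfrac{nS}2A\big)^{-1}\bar\varphi\Big\rangle\ \ge\ \frac45\operatorname{Var}\Big(\frac1{nS}\int_0^{nS}\varphi(L_t)\,dt\Big).
$$

For any sequence of such estimators, $\liminf_n nS\operatorname{Var}\Phi_n\ge2\langle\bar\varphi,A^{-1}\bar\varphi\rangle$. The right side is the asymptotic variance of Langevin dynamics.

**(ii) Mixing.** Let the output $O$ be a function of $(Y_T,Z_T)$. Let $c\ge0$ satisfy $\mathbb E\operatorname{Var}(f(Y_T)|O)\le c\,\mathcal E(f)$ for all $f\in C_c^\infty$, when $Y_0\sim\pi$. Suppose that replacing the law of $Y_0$ by any $q\le2\pi$ changes the law of $O$ by at most $\delta$ in total variation. Then

$$
\operatorname{Var}_\pi f\le(S/2+c)\,\mathcal E(f)+2\delta\,(\operatorname{osc}f)^2\tag{3}
$$

for all bounded $f\in H^1(\pi)$, and

$$\mathrm{err}(t)\le4\delta+\tfrac12e^{-2t/(S+2c)}.$$

**(iii) Memory.** If $Y_0\sim q$, where $q$ satisfies A1, then

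$$\mathrm{KL}\big(q\otimes k_T\,\big\|\,\mathrm{Law}(Y_T,Z_T)\big)\le\tfrac S4\,I(q\|\pi).$$

By Proposition 3.1, every deterministically weighted time average of $\varphi(Y_t)$ qualifies in (i).

In (ii) one may take $c=0$ for $O=Y_T$. For $O=X_T$ in (1), if $\nabla^2\log\pi\preceq KI$, the Bakry–Émery criterion gives $c=(\alpha_T^2/\sigma_T^2-K)^{-1}$ once this is positive. This vanishes as $T\to H$. Hence, if the sampler reaches accuracy $\delta$ from warm starts, Langevin dynamics reaches $5\delta$ in time about $\frac S2\log(1/\delta)$.

Part (iii) says that a sampler started from a metastable law returns that law. None of the bounds depends on the schedule, the noise distribution or the slow dynamics, even if these are tuned with full knowledge of $\pi$.

The mechanism is general. Consider any algorithm that receives $Y_0\sim\pi$ and an independent seed, and chooses points $Y^1_t,\dots,Y^N_t$ by non-anticipating rules. Suppose that it learns about $\pi$ only through

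$$dG^i_t=a^i_t\,\nabla\log\pi(Y_t^i)\,dt+\sqrt{2a_t^i}\,dB^i_t,\qquad t\le T,$$

with bounded intensities and independent Brownian motions. Assume that its law is uniquely determined for each target $\pi^f$, $f\in C_c^\infty$, and write $\mathbb E^f$ for the corresponding expectation. Its occupation measure on the target $\pi$ is $\omega=\mathbb E\sum_i\int_0^Ta_t^i\,\delta_{Y^i_t}\,dt$.

**Lemma 4.2.** For each $f\in C_c^\infty$ there is a random variable $M_f$ with $\mathbb E[M_f|Y_0]=0$ and $\mathbb EM_f^2=\frac12\int|\nabla f|^2d\omega$, such that every square-integrable statistic $\Phi$ of the run satisfies

$$\frac d{d\theta}\Big|_{\theta=0}\mathbb E^{\theta f}\Phi=\mathbb E\big[(\bar f(Y_0)+M_f)\,\Phi\big].$$

To respond to a change in the mode weights, an algorithm must therefore spend time between the modes. A correctly distributed fast variable has $\omega=S\pi$, because posteriors average to the prior. It spends exactly as little time there as Langevin dynamics does.

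### 4.2 A converse, and cold starts

**Proposition 4.3.** Assume A1. Run (1) with $H\ge1$ from $Y_0\sim q$, with either $X_0\sim k_0(\cdot|Y_0)$ or an independent $X_0\sim\mathcal N(0,I)$. Put $q_1=qP_{S/2}$, let $M_2$ bound the second moment of $qP_t$ for $t\le S/2$, and set

$$\gamma=Ce^{-H/2}\sqrt{(1+1/\varepsilon)(d+M_2)}.$$

Then

$$\mathrm{TV}(\mathrm{Law}(X_T),\mu_T)\le\mathrm{TV}(q_1,\pi)+\gamma .$$

If $q_1$ satisfies A1, then also

$$\mathrm{TV}(\mathrm{Law}(X_T),q_1k_T)\le\tfrac14\sqrt{S\,I(q_1\|\pi)}+\gamma .$$

With a logarithmic horizon, MultCDiff therefore converges whenever Langevin dynamics does, in twice the time. Together with Theorem 4.1(ii), this identifies its cost on non-log-concave targets. The second bound needs no warm start. Once Langevin dynamics has settled into the modes, MultCDiff returns the same mode weights, whether or not they are correct.

### 4.3 Annealed and Metropolised variants

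Let $\lambda:[0,1]\to(0,1)$ be Lipschitz, and let $\nu$ be Gaussian or Student's t with finite variance. Let $p_t^\pi(x,w)$ be the joint density of $W=\sqrt{\lambda_{\kappa t}}\,Y$ and $X=W+\sqrt{1-\lambda_{\kappa t}}\,\xi$, where $Y\sim\pi$ and $\xi\sim\nu$ are independent. The overdamped MultALMC sampler of Cordero-Encinar et al. (2025) is, for $t\le1/\kappa$,

$$
\begin{aligned}
dX_t&=(\nabla_x+\theta_t\nabla_w)\log p_t^\pi(X_t,W_t)\,dt+\sqrt2\,dB_t,\\
dW_t&=\varepsilon^{-1}\nabla_w\log p_t^\pi(X_t,W_t)\,dt+\sqrt{2/\varepsilon}\,d\tilde B_t .
\end{aligned}
$$

Here $\theta_t\in\{0,1\}$ switches between the denoising and target score identities. Put $S=\int_0^{1/\kappa}(\varepsilon^{-1}+\theta_t)\lambda_{\kappa t}^{-1}dt$.

**Proposition 4.4.** Let $\pi$ and $q$ satisfy A1, let $q$ have finite variance, and let $\varepsilon\le1$. If $(X_0,W_0)\sim p_0^q$, then

$$\mathrm{KL}\big(p^q_{1/\kappa}\,\big\|\,\mathrm{Law}(X_{1/\kappa},W_{1/\kappa})\big)\le\tfrac S2I(q\|\pi)+C'(\kappa+\varepsilon/\kappa).$$

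The constant $C'$ depends only on $\lambda$, $\nu$ and the second moment of $q$.

Thus MultALMC also retains a metastable initial law in its intended regime $\varepsilon\ll\kappa\ll1$.

Local moves that use exact density values behave similarly. Start from $\pi\otimes k_0$ and alternate slow and fast steps $n$ times. Slow step $l$ is any kernel that fixes $y$ and carries $k_{l-1}(\cdot|y)$ to $k_l(\cdot|y)$. Fast step $l$ fixes $z$ and is reversible for $\rho_{l,z}$ with nonnegative spectrum, as is any lazy Metropolis step. Let $\mathcal E_l$ be the Dirichlet form of the $\pi$-reversible chain that redraws $Z\sim k_l(\cdot|y)$ and then makes one such fast step.

**Proposition 4.5.** For $f\in L^2(\pi)$,

$$\tfrac12\,\mathbb E\big(f(Y_n)-f(Y_0)\big)^2\le2\sum_{l=1}^n\mathcal E_l(f).$$

For lazy Metropolis steps with a fixed symmetric proposal, each $\mathcal E_l$ is at most the Dirichlet form of the same algorithm applied directly to $\pi$. If the scheme halves every autocorrelation, that algorithm has spectral gap at least $1/(4n)$.

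### 4.4 Nested loops

A nested-loop sampler may restart its inner chains anywhere, so they need not be stationary. A different argument is required.

A *call* $(\iota,\rho,s)$ runs Langevin dynamics for a positive $C^2$ density $\rho$, for time $s$, from the initial law $\iota$, and returns the end point. We say that it is *$\eta$-reliable* if, for every $f\in C^2$ with $0\le f\le1$, the call $(\iota,\rho^f,s)$ has law within $\eta$ of $\rho^f$ in total variation. Guarantees based on Poincaré or log-Sobolev inequalities have this robustness, up to constants. The definition excludes an initial law that merely happens to have the right mode weights.

**Theorem 4.6.** If $(\iota,\rho,s)$ is $\eta$-reliable for some $\iota$, then

$$\operatorname{Var}_\rho g\le Cs\int|\nabla g|^2d\rho+C\eta\,(\operatorname{osc}g)^2\qquad\text{for all }g\in C_c^\infty .$$

A *nested-loop sampler* has fixed lengths $s_1,\dots,s_n$ and fixed channels $k_1,\dots,k_n$ that are positive, bounded and $C^2$ in $y$. Put $S=\sum_ls_l$. Before call $l$, the sampler chooses $Z_l$ and $\iota_l$ from an independent seed and the points returned so far. On a target $q$, the call is made for the posterior proportional to $q\,k_l(Z_l|\cdot)$. The output is any function of the seed and the returned points. Arbitrary averaging, momentum and learning are allowed.

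**Theorem 4.7.** Let $\pi$ satisfy A1, let $\delta\in(0,1)$, and let $n\eta\le\delta^3$. Suppose that:

- (a) on the target $\pi$, all calls are $\eta$-reliable with probability at least $1-\delta$;
- (b) on the target $\pi$, $(Z_1,\dots,Z_n)$ is within $\delta$ in total variation of a sequence whose $l$-th term has law at most $\Gamma\,\pi k_l$;
- (c) on each target $\pi^f$, with $f\in C^2$ and $0\le f\le1$, the output law is within $\delta$ of $\pi^f$ in total variation.

Then $\mathrm{err}(t)\le C\delta$ for all $t\ge\Gamma S/\delta^3$.

The hypotheses say that the inner chains sample their posteriors, the outer chain follows the diffusion path, and the output is correct. At fixed accuracy, they force Langevin dynamics to mix within a multiple of the total inner time.

## 5 Examples

**Mixture of Gaussians.** Let $\pi_w=(1-w)\phi_0+w\phi_m$, where $\phi_m=\mathcal N(m,I)$. Then $\nabla\log\pi_w(y)=-y+m\,r_w(y)$ with $r_w=w\phi_m/\pi_w\in[0,1]$, and

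$$r_v-r_w=\frac{(v-w)\phi_0\phi_m}{\pi_v\pi_w}.$$

Since $\pi_w\ge2\sqrt{w(1-w)\phi_0\phi_m}$, for $w\in(0,1)$ and every $v\in[0,1]$ we have

$$I(\pi_v\|\pi_w)\le|m|^2\int\frac{\phi_0\phi_m}{\pi_w}\le\frac{|m|^2e^{-|m|^2/8}}{2\sqrt{w(1-w)}}.$$

By Theorem 4.1(iii), every multiscale sampler for $\pi_w$ keeps its initial weight $v$ until $S$ is of order $e^{|m|^2/8}/|m|^2$.

For instance, take $w=0.99$ and $|m|=20$. Start (1) from independent standard Gaussians, the initialisation used by Cordero-Encinar et al. (2025). Including the initial divergence in the proof of Theorem 4.1(iii) gives

$$\mathrm{KL}\big(\mathcal N(0,I)\,\|\,\mathrm{Law}(X_T)\big)\le10^{-19}\,\frac T\varepsilon-\frac d2\log(1-e^{-2H}).$$

For a long horizon and any feasible $\varepsilon$, the sampler misses 99% of the mass. Simulated tempering samples such mixtures in polynomial time (Ge et al., 2018).

**Student's t targets.** Let $\pi$ have $r>1$ degrees of freedom, and take $f(y)=\min\{1,(|y|/R-1)_+\}$ with $R\ge1$. Then $\operatorname{Var}_\pi f\gtrsim R^{-r}$ and $\mathcal E(f)\lesssim R^{-r-2}$, with constants depending on $r$ and $d$. Choose $R^2$ to be a large multiple of $1+S$ in (3). The warm-start error of $Y_T$ is then at least a constant times $(1+S)^{-r/2}$, for Gaussian and Student's t noising alike.

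## 6 Discussion

The benefit of a diffusion path depends on having its scores. When they come from a local chain that tracks the posterior, that chain meets the bottlenecks of the target, and the slow variable does not help it across. Improvements must come from another ingredient, such as tempering, non-local proposals, initial importance weights or a different fast dynamics.

Our results have limits. Theorem 4.1 concerns continuous-time dynamics and does not describe the bias of stabilised integrators. We do not treat underdamped MultALMC, the modified Itô diffusion for heavy tails, or control variates built from exact gradients. Theorem 4.7 says nothing about unreliable inner chains.

The results also allow good performance from a favourable start. The mixture benchmarks of Cordero-Encinar et al. (2025) have equal weights, and their MultALMC initialisation corresponds to the dispersed law $Y_0\sim\mathcal N(0,100I)$. We have not tested whether this explains the reported accuracy.

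## References

- C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B*, 2010.
- C. Andrieu and M. Vihola. Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. *Ann. Appl. Probab.*, 2015.
- F. Barthe and C. Roberto. Sobolev inequalities for probability measures on the real line. *Studia Math.*, 2003.
- N. Chatterji, P. Bartlett and P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*, 2022.
- Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
- P. Cordero-Encinar, A. B. Duncan, S. Reich and O. D. Akyildiz. Sampling by averaging: A multiscale approach to score estimation. *NeurIPS*, 2025.
- A. Dechant and S. Sasa. Fluctuation–response inequality out of equilibrium. *PNAS*, 2020.
- A. B. Duncan, T. Lelièvre and G. A. Pavliotis. Variance reduction using nonreversible Langevin samplers. *J. Stat. Phys.*, 2016.
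- A. Eberle and F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. *Probab. Theory Relat. Fields*, 2024.
- J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 2015.
- R. Ge, H. Lee and A. Risteski. Beyond log-concavity: Provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*, 2018.
- L. Grenioux, M. Noble, M. Gabrié and A. Durmus. Stochastic localization via iterative posterior sampling. *ICML*, 2024.
- Y. He and C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.
- X. Huang, H. Dong, Y. Hao, Y.-A. Ma and T. Zhang. Reverse diffusion Monte Carlo. *ICLR*, 2024.
- J. Kellermann. Total variation guarantees for sampling with stochastic localization. arXiv:2603.29555, 2026.
- J. S. Liu, W. H. Wong and A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 1994.
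- A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
- S. Peluchetti. Non-denoising forward-time diffusions. arXiv:2312.14589, 2023.
- M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 2001.
- D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 2016.
- L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
- J. M. Young, P. Cordero-Encinar, S. Reich, A. B. Duncan and O. D. Akyildiz. Diffusion path samplers via sequential Monte Carlo. arXiv:2601.21951, 2026.
- H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## A Preliminaries

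**Superposition principle** (Trevisan, 2016, Theorem 2.5). Let $(p_t)_{t\le T}$ be a narrowly continuous curve of probability measures that solves a Fokker–Planck equation weakly. If the drift and diffusion matrix are integrable against $p_t\,dt$, the associated martingale problem has a solution with marginals $p_t$. When the SDE coefficients are locally Lipschitz, pathwise uniqueness identifies this with the solution started from $p_0$, which therefore does not explode.

**Girsanov's bound.** Consider two SDEs with the same noise matrix $\Sigma_t$ and locally Lipschitz drifts $b+\Sigma u$ and $b$. Let their marginals be $p_t$ and $p'_t$. If the first does not explode, then

$$\mathrm{KL}(p_T\|p'_T)\le\mathrm{KL}(p_0\|p'_0)+\tfrac12\,\mathbb E\int_0^T|u_t|^2dt,\tag{4}$$

with the expectation taken under the first SDE. This follows by stopping on exit from a ball and using lower semicontinuity of relative entropy.

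**Langevin dynamics.** For a positive $C^2$ probability density, the Langevin diffusion is recurrent and hence does not explode. By cutting off and mollifying, any $f\in H^1(\pi)$ with values in $[0,1]$ is an $H^1(\pi)$ limit of $C_c^\infty$ functions with values in $[0,1]$.

For $q=u\pi$ with $0\le u\le2$, reversibility gives $qP_t(B)-\pi(B)=\operatorname{Cov}_\pi(P_{t/2}u,P_{t/2}\mathbf 1_B)$. Therefore

$$\mathrm{err}(t)\le2\sup_{0\le g\le1}\operatorname{Var}_\pi(P_{t/2}g).\tag{5}$$

## B Proofs for Section 3

**Proof of Proposition 3.1.** Put $p_t=\pi\otimes k_t$, and write the generator of (2) as $\mathcal L^{\rm s}_t+\mathcal L^{\rm f}_t$, its slow and fast parts. Let $F(y,z)$ be smooth and compactly supported. Apply Itô's formula to the slow equation with $y$ frozen, and integrate over $y\sim\pi$. By A2,

$$p_t(F)-p_0(F)=\int_0^tp_r(\mathcal L_r^{\rm s}F)\,dr .$$

The fast part contributes nothing, since

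$$p_r(\mathcal L_r^{\rm f}F)=a_r\iint\nabla_y\cdot(p_r\nabla_yF)\,dy\,dz=0 .$$

Thus $p_t$ solves the Fokker–Planck equation of (2). It is narrowly continuous because the frozen slow process has continuous paths. A1 and A2 give the required integrability, and the superposition principle applies. ∎

**Proof of Proposition 3.2.** Call a particle drawn according to the current weights a *pick*. We show by induction that the slow path and a pick have the same joint law as in the one-particle scheme.

Step 1 can be realised by drawing an index $J$ from the weights and then $Z_l\sim R_l(\cdot|Z_{l-1},Y^J)$. This is the one-particle slow step applied to the pick. Conditionally on the particles, the history and $Z_l$, the probability that $J=i$ is proportional to $w_iR_l(Z_l|Z_{l-1},Y^i)$. The factor $F_l$ does not depend on $i$, so these probabilities are the weights after step 2. A new pick therefore has the same joint law with the slow path as $Y^J$.

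Unbiased resampling preserves the conditional mean of the weighted empirical measure, and hence this joint law. Step 4 applies $K_{l,Z_l}$ to the pick. ∎

The use of a distinguished particle follows Andrieu et al. (2010).

## C Proofs for Section 4

### C.1 Comparison with Langevin dynamics

**Proof of Lemma 4.2.** Replacing $\pi$ by $\pi^{\theta f}$ adds the bounded drift $\theta a_t^i\nabla f(Y_t^i)$ to $G^i$. Define

$$M_f=\sum_i\int_0^T\sqrt{a_t^i/2}\;\nabla f(Y^i_t)\cdot dB_t^i .$$

The martingale property and Itô's isometry give its stated moments. By Girsanov's theorem and uniqueness in law, the run on $\pi^{\theta f}$ has density

$$\frac{e^{\theta f(Y_0)}}{\pi(e^{\theta f})}\exp\Big(\theta M_f-\frac{\theta^2}2\langle M_f\rangle\Big)$$

with respect to the run on $\pi$. The quadratic variation is bounded, so this density is differentiable in $L^2$ at $\theta=0$. Its derivative is $\bar f(Y_0)+M_f$. ∎

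**Proof of Theorem 4.1.** System (2) is an algorithm of the kind considered in Lemma 4.2, because $dY_t=dG_t+a_t\nabla_y\log k_t\,dt$. The seed consists of $B$ and the randomness used to draw $Z_0$. Proposition 3.1 gives $\omega=S\pi$ for one run and $\omega=nS\pi$ for $n$ runs. It also applies to each $\pi^{\theta f}$, since these targets satisfy A1.

*(i)* Differentiating $\mathbb E^{\theta f}\Phi=\pi^{\theta f}(\varphi)$ and applying Cauchy–Schwarz gives

$$\langle\bar f,\bar\varphi\rangle^2\le\operatorname{Var}\Phi\,\Big(\|\bar f\|^2+\frac{nS}2\mathcal E(f)\Big).$$

By density this holds for all $f\in H^1(\pi)$. Taking $f=(1+nSA/2)^{-1}\bar\varphi$ proves the first inequality.

The Langevin time average has variance $\langle\bar\varphi,v(nSA)\bar\varphi\rangle$, where $v(x)=2(x-1+e^{-x})/x^2$. From $e^{-x}\le(1+x+x^2/2)^{-1}$ we get

$$v(x)\Big(1+\frac x2\Big)\le1+\frac x{2+2x+x^2}\le\frac54 .$$

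The spectral theorem gives the second inequality. The asymptotic statement follows by monotone convergence, since $nS/(1+nSx/2)$ increases to $2/x$.

*(ii)* Let $f\in C_c^\infty$ be nonzero and define $g(O)=\mathbb E[\bar f(Y_T)|O]$ under $Y_0\sim\pi$. We may take $\operatorname{osc}g\le\operatorname{osc}f$. On the target $\pi^{\theta f}$, the final state has law $\pi^{\theta f}\otimes k_T$. The derivative of $\mathbb E^{\theta f}g(O)$ at zero is therefore $\mathbb E[\bar f(Y_T)g(O)]=\mathbb Eg(O)^2$. Lemma 4.2 gives

$$\mathbb Eg(O)^2=\mathbb E[\bar f(Y_0)g(O)]+\mathbb E[M_f\,g(O)].$$

The probability measure $q=(1+\bar f/\operatorname{osc}f)\pi$ satisfies $q\le2\pi$. The first term is $\operatorname{osc}f$ times the change in the mean of $g(O)$ when $Y_0$ is drawn from $q$ instead of $\pi$. It is thus at most $\delta(\operatorname{osc}f)^2$. The second term is at most $\frac12\mathbb Eg(O)^2+\frac S4\mathcal E(f)$. Hence

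$$\mathbb Eg(O)^2\le2\delta(\operatorname{osc}f)^2+\tfrac S2\mathcal E(f).$$

Adding $\mathbb E\operatorname{Var}(f(Y_T)|O)\le c\,\mathcal E(f)$ proves (3) on $C_c^\infty$. Approximation extends it to bounded $f\in H^1(\pi)$.

Put $\beta=S/2+c$. For $0\le f\le1$, inequality (3) gives

$$\frac d{dt}\operatorname{Var}_\pi(P_tf)=-2\mathcal E(P_tf)\le-\frac2\beta\big(\operatorname{Var}_\pi(P_tf)-2\delta\big).$$

So $\operatorname{Var}_\pi(P_{t/2}f)\le\frac14e^{-t/\beta}+2\delta$, and (5) gives the bound on $\mathrm{err}(t)$.

*(iii)* Start the samplers for $q$ and for $\pi$ from the same law $q\otimes k_0$. The first has marginals $q\otimes k_t$ by Proposition 3.1. Their slow drifts agree, and their fast drifts differ by $a_t\nabla\log(q/\pi)$. Bound (4) gives $\frac14\int_0^Ta_tI(q\|\pi)\,dt$. ∎

### C.2 Converse and variants

**Proof of Proposition 4.3.** On $[0,T/2]$ we have $\alpha_t^2\le e^{-H}$, $\sigma_t^2\ge1/2$ and $\int_0^{T/2}\alpha_t^2dt\le e^{-H}$. Compare (1) with a pair of independent processes. In this pair, $Y$ is Langevin dynamics at speed $1/\varepsilon$ started from $q$, and $X$ solves the slow equation with $y=0$, so that $X_t\sim\mathcal N(0,\sigma_t^2I)$.

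For either initialisation, the initial divergence is at most $Ce^{-H}(d+M_2)$. The drift term in (4) is

$$\int_0^{T/2}\frac{\alpha_t^2}{\sigma_t^4}\,\mathbb E\Big(|Y_t|^2+\frac{|X_t-\alpha_tY_t|^2}{4\varepsilon}\Big)dt\le Ce^{-H}(1+1/\varepsilon)(d+M_2).$$

At time $T/2$, the independent pair has divergence at most $e^{-H}M_2$ from $q_1\otimes k_{T/2}$. By Pinsker's inequality, the state of (1) at that time is within $\gamma$ of $q_1\otimes k_{T/2}$.

The rest of the run is a multiscale sampler with fast time $S/2$. Proposition 3.1 and data processing give the first claim. Theorem 4.1(iii) and Pinsker's inequality give the second. ∎

**Proof of Proposition 4.4.** Put $\alpha=\sqrt{\lambda_{\kappa t}}$, $\sigma=\sqrt{1-\lambda_{\kappa t}}$, $y=w/\alpha$ and $\xi=(x-w)/\sigma$. The field $\zeta=\nabla_x\log p_t^q=\sigma^{-1}\nabla\log\nu(\xi)$ does not depend on the target. Consider a reference SDE with the same noise as MultALMC and drifts

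$$
\begin{aligned}
\text{in }x:&\quad\zeta+\theta_t\nabla_w\log p_t^q+\dot\alpha y+\dot\sigma\xi,\\
\text{in }w:&\quad\varepsilon^{-1}\nabla_w\log p_t^q-\theta_t\zeta+\dot\alpha y .
\end{aligned}
$$

The first terms, together with the noise, preserve $p_t^q$. The second terms produce the flux $\theta_t(\nabla_wp_t^q,-\nabla_xp_t^q)$, which has zero divergence. The remaining terms are the velocity of $(\alpha y+\sigma\xi,\alpha y)$ at fixed $(y,\xi)$, so they generate $\partial_tp_t^q$. By the superposition principle, the reference has marginals $p_t^q$.

Let $\Delta=\alpha^{-1}\nabla\log(q/\pi)(y)$. By (4), the divergence is at most

$$\frac14\int_0^{1/\kappa}\mathbb E\Big(|\theta_t\Delta+\dot\alpha y+\dot\sigma\xi|^2+\varepsilon\,|\varepsilon^{-1}\Delta-\theta_t\zeta+\dot\alpha y|^2\Big)dt .$$

Use $|u+v|^2\le2|u|^2+2|v|^2$. The terms in $\Delta$ contribute $\frac S2I(q\|\pi)$. Since $\dot\alpha$ and $\dot\sigma$ are $O(\kappa)$ and $\mathbb E|\zeta|^2$ is bounded, the others contribute $O(\kappa+\varepsilon/\kappa)$. ∎

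**Proof of Proposition 4.5.** We use a telescoping argument like that of Gao (2015). Both kinds of step preserve the family $\pi\otimes k_l$. Let $K_l$ be the fast step acting on $L^2(\pi\otimes k_l)$, so that $0\preceq K_l\preceq1$. Put $g_l=\mathbb E[f(Y_n)|Y_l,Z_l]$.

Slow steps fix $y$ and contract $L^2$ norms. Hence $\langle f,g_{l-1}\rangle=\langle f,K_lg_l\rangle$ and $\|g_{l-1}\|\le\|K_lg_l\|$. The left side of the claim is

$$D=\langle f,g_n\rangle-\langle f,g_0\rangle=\sum_l\langle f,(1-K_l)g_l\rangle .$$

We have $\langle f,(1-K_l)f\rangle=\mathcal E_l(f)$. Since $1-K_l\preceq1-K_l^2$, we also have $\langle g_l,(1-K_l)g_l\rangle\le\|g_l\|^2-\|g_{l-1}\|^2$. Cauchy–Schwarz gives

$$D^2\le\big(\|f\|^2-\|g_0\|^2\big)\sum_l\mathcal E_l(f)\le2D\sum_l\mathcal E_l(f),$$

because $\|f\|^2-\|g_0\|^2=2D-\|f-g_0\|^2$. This proves the first claim.

For a symmetric proposal, the comparison of Dirichlet forms follows from

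$$\int\min\{\pi(y)k_l(z|y),\pi(y')k_l(z|y')\}\,dz\le\min\{\pi(y),\pi(y')\}.$$

Halving every autocorrelation means $D\ge\frac12\operatorname{Var}_\pi f$ for all $f$, which gives the gap. ∎

### C.3 Nested loops

**Proof of Theorem 4.6.** Let $\mathcal L$ be the Langevin generator for $\rho$, and put $u=1/(48e)$.

*Step 1: a perturbation that the chain notices too late.* Let $D$ be open with smooth boundary and $\rho(D)\le1/2$. Let $\tau$ be the exit time from $D$ and set $h(y)=\mathbb E_ye^{-\tau/s}$. Then $h$ is continuous, equals one outside $D$, and is $C^2$ in $D$ with $\mathcal Lh=h/s$.

Choose a smooth non-increasing $\psi$ that equals $1$ on $[0,u/2]$ and $0$ on $[u,1]$. Then $f=\psi(h)$ is $C^2$ and takes values in $[0,1]$. In $D$, the generator for $\rho^f$ satisfies

$$\mathcal L^fh=h/s+\psi'(h)|\nabla h|^2\le h/s .$$

Under either dynamics, $e^{-(t\wedge\tau)/s}h(Y_{t\wedge\tau})$ is therefore a supermartingale. From any point of $\{h\le u\}$, either process leaves $D$ within time $s$ with probability at most $eu$.

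Start both processes from $\iota$. They can be coupled to agree until they reach $\{h\le u\}$. Let $p$ be the probability that this happens by time $s$. Their probabilities of lying in $D$ at time $s$ differ by at most $eup$. Reliability for the unperturbed process gives $p(1-eu)\le\rho(D)+\eta$. Reliability for both processes then gives

$$\rho^f(D)-\rho(D)\le2\eta+2eu\,(\rho(D)+\eta)\le3\eta+2eu\,\rho(D).$$

Put $b=\rho(h\le u/2)\le1/2$. Since $f=0$ outside $D$ and $\rho(e^f)\ge1+b$,

$$\rho^f(D)-\rho(D)=\rho(D^c)\Big(1-\frac1{\rho(e^f)}\Big)\ge\frac b3 .$$

Hence $b\le9\eta+6eu\,\rho(D)$.

*Step 2: a capacity bound.* For Lipschitz $\chi$ with compact support in $D$, integration by parts gives

$$\frac1s\int\chi^2h^2d\rho=-\int\chi^2|\nabla h|^2d\rho-2\int\chi h\,\nabla\chi\cdot\nabla h\,d\rho\le\int|\nabla\chi|^2d\rho .$$

By cutting off at infinity, the resulting inequality also holds for bounded Lipschitz $\chi$ whose closed support lies in $D$. Split $\{\chi=1\}$ according to whether $h\le u/2$. Since $6eu=1/8$,

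$$\rho(\chi=1)\le9\eta+\frac18\rho(D)+\frac{4s}{u^2}\int|\nabla\chi|^2d\rho .\tag{6}$$

*Step 3: truncation.* Let $m$ be a median of $g$ and put $A_j=\{g-m>2^j\}$ for $j\in\mathbb Z$. By Sard's theorem, $g-m$ has a regular value $c_j\in(2^j,3\cdot2^{j-1})$. Apply (6) with

$$D=\{g-m>c_j\}\subset A_j,\qquad\chi=\min\{1,\,2^{1-j}(g-m-3\cdot2^{j-1})_+\}.$$

Since $\chi=1$ on $A_{j+1}$,

$$\rho(A_{j+1})\le9\eta+\frac18\rho(A_j)+\frac{16s}{u^24^j}\int_{A_j\setminus A_{j+1}}|\nabla g|^2d\rho .$$

Multiply by $4^{j+1}$ and sum over those $j$ with $2^{j+1}<\operatorname{osc}g$. For the other $j$, the set $A_{j+1}$ is empty. The finite sum $U=\sum_j4^j\rho(A_j)$ thus satisfies

$$U\le12\eta(\operatorname{osc}g)^2+\frac U2+\frac{64s}{u^2}\int|\nabla g|^2d\rho .$$

Finally, $\int(g-m)_+^2d\rho\le4U$. The same argument for $-g$ completes the proof. ∎

**Proof of Theorem 4.7.** Fix $g\in C_c^\infty$ with $0\le g\le1$ and $\mathcal E(g)\le\delta^3/(\Gamma S)$. We show that the sampler cannot distinguish $\pi$ from $\pi^g$.

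Let $\rho_l$ be the posterior of $\pi$ at call $l$. The corresponding posterior of $\pi^g$ is $\rho_l^g$. Put $d_l=\mathrm{KL}(\rho_l\|\rho_l^g)$, which is determined before the call is made. The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $d_l\le\operatorname{Var}_{\rho_l}g$. If the call is reliable, Theorem 4.6 yields

$$d_l\le Cs_l\int|\nabla g|^2d\rho_l+C\eta .$$

The sum of the right sides is a function of $(Z_1,\dots,Z_n)$. Under the comparison sequence in (b), its mean is at most $C\Gamma S\,\mathcal E(g)+Cn\eta\le C\delta^3$, because posteriors average to $\pi$.

Stop the sampler just before the first call that is unreliable or would take $\sum_ld_l$ above $\delta^2$. By (a), (b) and Markov's inequality, the run on $\pi$ is stopped with probability at most $C\delta$.

Now replace each call made before stopping by an exact posterior draw. By reliability, this changes the law of the stopped transcript by at most $n\eta$, on either target. By the chain rule, the two idealised stopped transcripts have relative entropy at most $\delta^2$. Pinsker's inequality shows that the two actual stopped transcripts are within $2n\eta+\delta$ in total variation. Adding the probability of stopping on $\pi$, the two outputs are within $C\delta$. Hypothesis (c) then gives $\mathrm{TV}(\pi,\pi^g)\le C\delta$.

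Since $\pi^{\theta g}\ge e^{-1}\pi$ for $\theta\in[0,1]$,

$$e^{-1}\operatorname{Var}_\pi g\le\int_0^1\operatorname{Var}_{\pi^{\theta g}}g\,d\theta=\pi^g(g)-\pi(g)\le C\delta .$$

By approximation, $\operatorname{Var}_\pi g\le C\delta$ for every $g\in H^1(\pi)$ with values in $[0,1]$ and $\mathcal E(g)<\delta^3/(\Gamma S)$.

For $0\le g_0\le1$, the spectral theorem gives $\mathcal E(P_{t/2}g_0)<1/t$. If $t\ge\Gamma S/\delta^3$, it follows that $\operatorname{Var}_\pi(P_{t/2}g_0)\le C\delta$, and (5) gives $\mathrm{err}(t)\le C\delta$. ∎
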